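# Polynomial-Time Interpolants for Non-Disjunctive Guarded Two-Variable Programs with Counting over Finite Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabbay, Pearce and Valverde established interpolation for formulas of quantified equilibrium logic whose equilibrium models are first-order definable. This condition generally fails for a recursive program whose input is allowed to vary. We prove a uniform interpolation theorem, over finite structures, for *local* programs. These are non-disjunctive programs over unary and binary predicates, without constants or function symbols, whose rules are guarded and use two variables. Choice, cardinality bounds, and recursion through positive and negative literals are all allowed. For each local program and each part of its vocabulary, one sentence of fixed-point logic with counting serves as an interpolant for all local queries and local programs. It can be evaluated in polynomial time, although the program may express an NP-complete problem. Consequently, a local program with at most one answer set on every finite database can be solved in time polynomial in the database. We also show that deciding whether a local program has a finite equilibrium model is ExpTime-complete. The main tool is an exact criterion for assembling a finite acyclic network from prescribed components.

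## 1. Introduction

An interpolation theorem says that whatever one theory contributes to another can be expressed in the vocabulary they share. This makes interpolation a basis for modular reasoning. Through Beth's theorem it also turns implicit definitions into explicit ones.

Gabbay, Pearce and Valverde (2011) studied this property for equilibrium logic, the logic underlying answer set programming (ASP). Their method is to define the equilibrium models of a formula in the monotonic logic of here-and-there, and then to interpolate in that logic. It applies to safe programs, because a safe program that includes its facts can be grounded. The interpolant then depends on those facts.

A program module, however, is normally written once and run on many finite databases, so one would like a single interpolant for all of them. Here both stages of the method break down. Recursion destroys first-order definability, and first-order interpolation itself fails over finite structures. Cardinality constraints make the second difficulty a real one, since they allow two programs to conflict on all finite inputs just because they count the same set differently.

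We overcome these difficulties for *local* programs. Such a program has unary and binary predicates and no constants or function symbols. Its rules are non-disjunctive, and each inspects an element and its neighbours, or a pair of neighbours. Rules may count neighbours, and no tightness or stratification is assumed. The usual encodings of colourings, matchings, rooted spanning trees and Hamiltonian paths can be written in this form.

Our main result, Theorem 2, says that over finite structures a local program has a *uniform* interpolant for any subvocabulary, with respect to local queries and local programs. For a fixed program the interpolant can be evaluated in polynomial time. It is a sentence of fixed-point logic with counting, and it cannot in general be replaced by a first-order sentence or a stratified program without aggregates. There are three consequences.

- If a class of finite databases and its complement are both defined by the existence of an answer set of a local program, then the class is decidable in polynomial time.
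- If a predicate of a local program has the same extension in all answer sets, on every finite database, then it is computable in polynomial time whenever an answer set exists.
- Whether a local program has a finite equilibrium model is decidable, and ExpTime-complete.

The interpolant is easy to describe. It holds in a database when some finite *cover* of that database, in the sense of graph theory, has an answer set (Section 3). The difficulty is to decide this, as the cover may be arbitrarily large. Cardinality constraints lead to linear equations, while stability requires that derivations contain no cycle of any length. Section 4 shows that these two requirements can be reconciled unless one of three simple obstructions is present. The proof takes a dual solution of a linear program, makes it homogeneous by Ramsey's theorem, and reads an obstruction from its rate of growth. Section 5 applies this to programs, Section 6 derives the consequences, and Section 7 shows some limits.

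## 2. Logical Preliminaries

A *vocabulary* is a finite set of unary and binary predicates, and $\mathcal L(\varphi)$ is the vocabulary of $\varphi$. All structures have finite, non-empty domains unless we say otherwise. We write $M|_\Sigma$ for the reduct of $M$ to $\Sigma$.

### 2.1 Equilibrium Logic

A *here-and-there structure* consists of a domain and a pair $\langle H,T\rangle$ of sets of ground atoms over it, with $H\subseteq T$. Formulas are evaluated at two worlds, $h$ and $t$, and equality is identity at both. Truth at $t$ is classical truth in $T$. At $h$:

- an atom is true if it belongs to $H$, and $\wedge,\vee,\exists,\forall$ have their usual clauses;
- $\neg\varphi$ is true if $\varphi$ is false at $t$;
- $\varphi\to\psi$ is true if it is true at $t$ and, at $h$, either $\varphi$ is false or $\psi$ is true.

Truth at $h$ implies truth at $t$. A formula *holds* if it is true at $h$. A structure is *total* if $H=T$, and we identify total structures with classical ones. A total model $\langle T,T\rangle$ of $\Pi$ is an *equilibrium model* if no $\langle H,T\rangle$ with $H\subsetneq T$ is a model of $\Pi$.

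We use the finite version of the open-world entailment of Gabbay et al. (2011). Thus $\Pi\mathrel{|\!\sim}\beta$ means that $\beta$ holds in every expansion of every finite equilibrium model of $\Pi$. Predicates outside $\mathcal L(\Pi)$ may be interpreted arbitrarily, not necessarily totally. We make no special provision for programs without equilibrium models, which therefore entail everything.

### 2.2 Local Formulas and Local Programs

Atoms of the forms $p(x)$ and $r(x,x)$ are *vertex atoms*. Atoms $r(x,y)$ with two distinct arguments are *edge atoms*. We use the same terms for ground atoms. Two distinct elements are *adjacent*, and form an *edge*, if they are the arguments of an atom in $T$.

A *guard* is a formula $x\neq y\wedge\neg\neg(B_1\vee\dots\vee B_m)$, where the $B_i$ are edge atoms in $x,y$. A guard has the same value at both worlds and is true only of adjacent elements. The formula $\exists^{\ge c}y\,\psi$ has its usual first-order definition, so it is true at a world when at least $c$ elements satisfy $\psi$ there.

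**Definition 1** *The* local formulas *are built from $\bot$ and the vertex and edge atoms in the variables $x,y$ by the connectives and by the quantifications*
$$\exists^{\ge c}y\,(G\wedge\psi),\qquad \forall y\,(G\to\psi),$$
*where $G$ is a guard. The roles of $x$ and $y$ may be exchanged. A* local sentence *is a propositional combination of sentences $\forall x\,\varphi(x)$ and $\exists x\,\varphi(x)$ with $\varphi$ local.*

Read classically, this is essentially the guarded two-variable fragment with counting. Call a local formula *simple* if its quantifiers are not nested and $\to$ occurs only after the guard of a universal quantifier. Negation may occur anywhere.

**Definition 2** *A* local program *is a finite set of universally closed rules of the forms*
$$\varphi(x)\to A, \tag{1}$$
$$G(x,y)\wedge\psi(x,y)\to B. \tag{2}$$
*Here $\varphi$ is simple, $\psi$ is simple and quantifier-free, $G$ is a guard, $A$ is a vertex atom in $x$ or $\bot$, and $B$ is an edge atom in $x,y$ or $\bot$.*

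We assume that $\mathcal L(\Pi)$ is non-empty. A choice rule for an atom $A$ is obtained by putting $\neg\neg A$ in the body. An *input* predicate is one whose atoms are chosen freely, by rules such as $x\ne y\wedge\neg\neg e(x,y)\to e(x,y)$. If input predicates occur in no other heads, the equilibrium models are exactly the finite databases together with their answer sets. We do not require the interpolation vocabulary to consist of input predicates.

For example, take input predicates $e$ and $\mathit{start}$, and the following rules, whose evident guards we omit:
$$\begin{aligned}
e(x,y)\wedge\neg\neg\mathit{in}(x,y)&\to \mathit{in}(x,y)\\
\exists^{\ge2}y\;\mathit{in}(x,y)&\to\bot\\
\mathit{start}(x)\vee\exists^{\ge1}y\,(\mathit{in}(y,x)\wedge\mathit{reach}(y))&\to\mathit{reach}(x)\\
\neg\mathit{reach}(x)&\to\bot.
\end{aligned}$$
A digraph with one start vertex has an answer set if and only if it has a Hamiltonian path from that vertex.

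We need a version of the well-supportedness criterion of Fages (1991). Fix a classical model $T$ of a local program. For $H\subseteq T$, let $\Gamma(H)$ be the set of heads of rule instances whose bodies hold in $\langle H,T\rangle$. Then $\Gamma(H)\subseteq T$. Since bodies are simple, $\Gamma$ is monotone.

An atom of $T$ is *near* an edge atom on $a,b$ if its arguments lie in $\{a,b\}$. It is near a vertex atom at $a$ if its arguments lie in $\{a,b\}$ for some $b$ equal or adjacent to $a$. A *justification* assigns to each $A\in T$ a set $J(A)$ of atoms near $A$ such that $A\in\Gamma(J(A))$. It is *acyclic* if the relation $B\in J(A)$ has no cycle.

**Lemma 1** *For a classical model $T$ of a local program, the following are equivalent: $T$ is an equilibrium model; $T$ is the least fixed point of $\Gamma$; $T$ has an acyclic justification.*

*Proof.* The structure $\langle H,T\rangle$ is a model exactly when $\Gamma(H)\subseteq H$. This gives the first equivalence. If $T$ is the least fixed point, let $J(A)$ consist of the atoms near $A$ that appear at earlier stages of the iteration. This is a justification, because the body of a rule instance with head $A$ depends only on atoms near $A$. Conversely, induction along an acyclic justification puts every atom of $T$ in the least fixed point. $\square$

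### 2.3 Interpolation

We first treat an interpolant as a class of structures. A defining sentence is supplied in Section 5.

**Definition 3** *Let $\Pi$ be a local program and $\Sigma\subseteq\mathcal L(\Pi)$. A class $\mathcal U$ of total $\Sigma$-structures is a* uniform interpolant *for $\Pi$ and $\Sigma$ if the following conditions hold.*

*(i) $M|_\Sigma\in\mathcal U$ for every equilibrium model $M$ of $\Pi$.*

*(ii) Let $\beta$ be a local sentence with $\mathcal L(\beta)\cap\mathcal L(\Pi)\subseteq\Sigma$. Then $\Pi\mathrel{|\!\sim}\beta$ if and only if $\beta$ holds in all expansions of all members of $\mathcal U$.*

*(iii) Let $\Pi'$ be a local program with $\mathcal L(\Pi')\cap\mathcal L(\Pi)\subseteq\Sigma$. Then some structure has equilibrium models of both $\Pi$ and $\Pi'$ as reducts if and only if some expansion of a member of $\mathcal U$ has an equilibrium model of $\Pi'$ as a reduct.*

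Conditions (i) and (ii) give a uniform, finite version of $(\mathrel{|\!\sim},\vdash)$-interpolation. Condition (iii) allows the other side to be non-monotonic too. The class of all reducts $M|_\Sigma$ trivially meets these conditions, but it can be NP-complete. The point is to find an interpolant that can be evaluated without search.

## 3. Interpolation by Covers

**Definition 4** *Let $n\ge1$. A map $\pi:\widehat N\to N$ between here-and-there structures is an* $n$-fold cover *if:*

- *every element of $N$ has exactly $n$ preimages;*
- *the neighbours of each element are mapped bijectively onto the neighbours of its image;*
- *each element, and each adjacent pair, satisfies the same atoms as its image at both worlds.*

A cover remains a cover on passing to reducts.

**Lemma 2** *(a) A structure and any cover of it satisfy the same local sentences. Local formulas have the same values at corresponding elements and at corresponding adjacent pairs.*

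*(b) A cover of an equilibrium model of a local program is an equilibrium model.*

*(c) If $\pi:E\to N|_\Sigma$ is an $n$-fold cover, then $E$ has an expansion $\widehat N$ such that $\pi:\widehat N\to N$ is an $n$-fold cover.*

*Proof.* (a) Use induction on formulas, for both worlds together. A guarded quantifier ranges over neighbours, on which $\pi$ is a bijection. For sentences, use surjectivity.

(b) By (a), the cover $\widehat T$ is a classical model. For $H\subseteq T$, let $\widehat H$ consist of the atoms of $\widehat T$ with image in $H$. Then $\langle\widehat H,\widehat T\rangle$ covers $\langle H,T\rangle$. By (a) and induction, each stage of the iteration of $\Gamma$ in $\widehat T$ is the preimage of the corresponding stage in $T$. Now apply Lemma 1.

(c) For every edge of $N|_\Sigma$, the cover provides a bijection between the fibres over its ends. For every other edge of $N$, choose such a bijection arbitrarily. This is possible because all fibres have size $n$. Copy the vertex atoms of $N$ to the fibres, and copy its edge atoms along these bijections. $\square$

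**Definition 5** *$\mathcal U(\Pi,\Sigma)$ is the class of total $\Sigma$-structures $D$ such that, for some $n$, an $n$-fold cover of $D$ is the $\Sigma$-reduct of an equilibrium model of $\Pi$.*

**Proposition 1** *If $\Pi$ is a local program and $\Sigma\subseteq\mathcal L(\Pi)$, then $\mathcal U(\Pi,\Sigma)$ is a uniform interpolant.*

*Proof.* Taking $n=1$ gives (i). This in turn gives the "if" part of (ii) and the "only if" part of (iii).

For the remaining parts, let $N$ be an expansion of $D\in\mathcal U(\Pi,\Sigma)$ by the predicates of $\beta$ or of $\Pi'$. Choose an equilibrium model $M$ of $\Pi$ such that $E=M|_\Sigma$ covers $D$. By Lemma 2(c), $E$ expands to a cover $\widehat N$ of $N$. The structures $M$ and $\widehat N$ agree on their common vocabulary, so they have a common expansion.

If $\Pi\mathrel{|\!\sim}\beta$, then $\beta$ holds in that expansion. Hence it holds in $\widehat N$, and in $N$ by Lemma 2(a). If a reduct of $N$ is an equilibrium model of $\Pi'$, then so is the corresponding reduct of $\widehat N$, by Lemma 2(b). The common expansion is then the structure required in (iii). $\square$

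## 4. Acyclic Networks

To decide membership in $\mathcal U(\Pi,\Sigma)$, we must know when local pieces can be joined into a finite whole with no loose ends and no circular dependencies. We solve this problem in general form.

**Definition 6** *A* catalogue *consists of finitely many* cable types *and* node types.

- *Each cable type $\tau$ has a finite, possibly empty set $W_\tau$ of* wire types. *These sets are pairwise disjoint.*
- *Each node type has finitely many* ports. *A port $p$ has a cable type $\tau_p$, a sign $\mathrm{sg}(p)\in\{+1,-1\}$, and one* wire *of each type in $W_{\tau_p}$.*
- *Each node type specifies a strict partial order on the wires of all its ports.*

*A* network *is a finite set of typed nodes with a perfect matching of their ports, in which matched ports have the same cable type and opposite signs. Corresponding wires of matched ports are identified. There is an arc from one wire to another whenever the first precedes the second in some node. The network is* acyclic *if these arcs form no cycle. A node type is* usable *if it occurs in an acyclic network.*

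A matched pair of ports is called a *cable*. Its wires must all join the same two nodes, although they may carry dependencies in different directions and at very different stages. This is the source of the difficulty.

**Theorem 1** *The usable node types of a catalogue can be computed in time polynomial in the size of the catalogue and in $k!$, where $k$ is the largest number of wires in a node type.*

### 4.1 Balance and Traps

Discard cable types that occur in no port. We may then assume that the catalogue is *ordered*: every $W_\tau$ is linearly ordered, and the order of every node type is linear and extends the orders of its ports.

To arrange this, replace each cable type by one copy for each ordering of its wires, and each node type by its linear extensions. An acyclic network for the new catalogue is also one for the old. Conversely, take an acyclic network for the old catalogue. Form two copies of it, and reconnect every cable so that it runs between the copies. The result is acyclic, since a cycle would project to a closed walk in the original. No cable now joins a node to itself, so a topological ordering of the wires induces a linear extension at every node. Thus an old node type is usable exactly when one of its linear extensions is.

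Let $S$ be a set of node types in an ordered catalogue. Its *balance equations*, in unknowns $x_v$ for $v\in S$, are
$$\sum_{v\in S}x_v\sum_{\substack{p\text{ a port of }v\\ \tau_p=\tau}}\mathrm{sg}(p)=0\qquad\text{for each cable type }\tau. \tag{3}$$
We call $S$ *balanced* if (3) has a solution in positive integers.

**Definition 7** *An* upper trap *for $S$ is a non-empty set $X$ of wire types occurring in $S$, with a sign assigned to each, that has the following property. Whenever $v\in S$ has a wire with type in $X$, the greatest such wire of $v$ lies in a port of the sign assigned to its type. A* lower trap *is defined in the same way, with "least" for "greatest".*

**Lemma 3** *(a) If $S$ contains all usable types and $X$ is a trap for $S$, then no usable type has a wire with type in $X$.*

*(b) In polynomial time one can find a trap for $S$ or establish that there is none.*

*Proof.* We treat upper traps, as the other case is symmetric.

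(a) Suppose that an acyclic network has wires with types in $X$. Choose the last of them in a topological ordering. At both ends of its cable it is the greatest wire of the node with type in $X$. Both ports therefore have the sign assigned to its type, whereas their signs are opposite.

(b) Let $Y$ initially contain all wire types occurring in $S$. Call a wire of $v\in S$ *leading* if it is the greatest wire of $v$ with type in $Y$. Repeatedly delete from $Y$ a type that has a leading occurrence in a positive port and a leading occurrence in a negative port.

Such a type belongs to no upper trap contained in $Y$, since both occurrences would be greatest for that trap as well. So every upper trap stays inside $Y$. If the process stops with $Y$ non-empty, then $Y$ is an upper trap: give each type the common sign of its leading occurrences, or any sign if it has none. $\square$

### 4.2 Completeness of the Criterion

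The next lemma shows that imbalance, upper traps and lower traps are the only obstructions.

**Lemma 4** *If $S$ is balanced and has no upper or lower trap, then every member of $S$ is usable.*

*Proof.* Suppose that $S$ is balanced and $v_0\in S$ is not usable. We construct a trap. Only node types in $S$ and cable types occurring in $S$ are considered.

*Step 1: a homogeneous dual solution.* A *timing* of a cable type or node type is a strictly increasing map from its wires into a linear order. A timing $t$ of a node type induces a timing $t_p$ of $\tau_p$ for each port $p$.

Consider timings in $\{1,\dots,N\}$. Suppose that the pairs $(v,t)$ could be given non-negative weights, not all zero on $v_0$, such that for every timed cable type the positive and negative ports have equal total weight. The weights could then be chosen to be integers. Take that many copies of each timed node, and match ports of equal type and timing. The resulting network contains $v_0$, and it is acyclic because time increases along every arc.

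So there are no such weights. By Farkas' lemma there are real numbers $f_\tau(t)$, one for each timed cable type, such that
$$F(v,t):=\sum_{p\text{ a port of }v}\mathrm{sg}(p)\,f_{\tau_p}(t_p)\ \ge 0\quad\text{for all }(v,t),\qquad F(v_0,t)>0\quad\text{for all }t. \tag{4}$$

We now pass to timings in $\mathbb Q$. There are an ordered abelian group and elements $f_\tau(t)$ of it that satisfy (4) and are *homogeneous* in the following sense. The sign of any finite integer combination of the elements $f_\tau(t)$ is unchanged when one automorphism of $(\mathbb Q,<)$ is applied to all its timings.

This follows by the usual construction of indiscernibles. Treat the $f_\tau(t)$ as constants. A finite set of the requirements mentions a finite set $Q$ of rationals and finitely many integer combinations. Given a real solution of (4) on $\{1,\dots,N\}$, a combination involving $j$ distinct rationals colours the $j$-subsets of $\{1,\dots,N\}$ by its sign. For large $N$, Ramsey's theorem gives a subset of size $|Q|$ on which all these colourings are constant. Mapping $Q$ increasingly onto it satisfies the finite set of requirements. Compactness then satisfies them all.

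For group elements, write $[g]\le[g']$ if $|g|\le n|g'|$ for some positive integer $n$. This linearly orders the *magnitudes* $[g]$. Comparisons of magnitudes are determined by signs of integer combinations, so homogeneity applies to them too. If one term of a finite sum has greater magnitude than all the others, the sum has the sign and magnitude of that term.

*Step 2: rising and falling types.* Let $Z$ be the set of cable types $\tau$ for which $f_\tau$ is not constant. If $Z$ were empty, $F(v,t)$ would depend only on $v$. Weighting these values by a positive solution of (3) would give the sum zero, contrary to (4). So $Z\ne\varnothing$.

Write $s\prec t$ if every value of $s$ is less than every value of $t$. Fix $\tau\in Z$ and write $f$ for $f_\tau$. By homogeneity, $f(t)-f(s)$ has the same sign $\sigma_\tau$ for all $s\prec t$. This sign is not zero, since any two timings have a common $\prec$-successor and $f$ is not constant.

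Again by homogeneity, the comparison between $|f(t)-f(s)|$ and $|f(u)-f(t)|$ is the same for all $s\prec t\prec u$. Suppose that the first is always at most the second. Given such a triple and $n$, choose $t=t_0\prec t_1\prec\dots\prec t_n=u$. All increments have sign $\sigma_\tau$, and
$$|f(t_{i+1})-f(t_i)|\ \ge\ |f(t_i)-f(s)|\ \ge\ |f(t)-f(s)|.$$
Hence $|f(u)-f(t)|\ge n|f(t)-f(s)|$ for every $n$, that is,
$$[f(t)-f(s)]<[f(u)-f(t)]\qquad\text{whenever }s\prec t\prec u. \tag{5}$$
In this case call $\tau$ *rising*. Otherwise the symmetric argument gives the reverse of (5), and we call $\tau$ *falling*.

For rising $\tau$, put $m_\tau(t)=[f(t)-f(s)]$, where $s\prec t$. The choice of $s$ does not matter: given $s,s'\prec t$, take $u$ with $s,s'\prec u\prec t$, and both magnitudes equal $[f(t)-f(u)]$ by (5). Also by (5), $t\prec u$ implies $m_\tau(t)<m_\tau(u)$. For falling $\tau$, define $m_\tau(t)$ using a timing to the right of $t$. Then $t\prec u$ implies $m_\tau(t)>m_\tau(u)$.

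*Step 3: the dominant types.* Let $\mathcal M$ be the set of all magnitudes $m_\tau(t)$ with $\tau\in Z$. Let $Z^*$ consist of those $\tau\in Z$ whose magnitudes are cofinal in $\mathcal M$. Since $Z$ is finite, $Z^*\ne\varnothing$. We have
$$m_\rho(u)<m_\tau(t)\qquad\text{for all }\rho\in Z\setminus Z^*,\ \tau\in Z^*\text{ and all }u,t. \tag{6}$$
Indeed, automorphisms act transitively on the timings of $\tau$. A single counterexample would therefore bound every $m_\tau(t')$ by some $m_\rho(u')$, and this would put $\rho$ in $Z^*$.

Reversing all orders exchanges rising with falling, and upper with lower traps. So we may assume that some member of $Z^*$ is rising. For every rising $\tau\in Z^*$ and every $\rho\in Z$,
$$u\prec t\quad\Longrightarrow\quad m_\rho(u)<m_\tau(t). \tag{7}$$
To see this, choose $t'$ with $m_\rho(u)\le m_\tau(t')$, and then $t''$ with $u,t'\prec t''$. We get $m_\rho(u)<m_\tau(t'')$, and some automorphism fixes $u$ and sends $t''$ to $t$.

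If some $\rho\in Z^*$ were falling, the mirror image of (7) would give $m_\rho(u)>m_\tau(t)$ for $u\prec t$. This contradicts (7). Thus every member of $Z^*$ is rising.

*Step 4: one wire decides the comparison.* For $\theta\in\mathbb Q$, let $\mathcal M_\theta$ be the downward closure in $\mathcal M$ of
$$\{m_\rho(u):\rho\in Z^*\text{ and all values of }u\text{ are less than }\theta\}.$$
Let $\tau\in Z^*$, and let $t$ be a timing of $\tau$ that avoids $\theta$. By homogeneity, whether $m_\tau(t)\in\mathcal M_\theta$ depends only on the number $j$ of values of $t$ below $\theta$. The condition is monotone in $j$, because $\mathcal M_\theta$ grows with $\theta$. It is true for $j=|W_\tau|$, and it is false for $j=0$ by (7). Hence there is a wire type $w_\tau\in W_\tau$ such that
$$m_\tau(t)\in\mathcal M_\theta\iff t(w_\tau)<\theta .$$
It follows that, for $\rho,\tau\in Z^*$,
$$u(w_\rho)<t(w_\tau)\quad\Longrightarrow\quad m_\rho(u)<m_\tau(t). \tag{8}$$
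For this, choose $\theta$ between the two values so that both timings avoid it.

*Step 5: the constant terms are negligible.* Choose a reference timing $r_\tau$ for each cable type. Its values are to be greater than $1$ if $\tau$ is falling, and less than $0$ otherwise. From now on all other timings take values in $(0,1)$. Put
$$g_\tau(t)=f_\tau(t)-f_\tau(r_\tau),\qquad c_v=\sum_{p\text{ a port of }v}\mathrm{sg}(p)\,f_{\tau_p}(r_{\tau_p}).$$
Then $g_\tau(t)$ is zero for $\tau\notin Z$, has magnitude $m_\tau(t)$ for $\tau\in Z$, and has sign $\sigma_\tau$ for $\tau\in Z^*$. Moreover,
$$F(v,t)=c_v+\sum_p\mathrm{sg}(p)\,g_{\tau_p}(t_p). \tag{9}$$
We claim that
$$[c_v]<m_\tau(t)\qquad\text{for all }v\in S,\ \tau\in Z^*\text{ and all }t. \tag{10}$$

Suppose not. A positive solution of (3) gives $\sum_v x_vc_v=0$. The greatest magnitude among the $c_v$ is therefore attained by a negative one. So there are $v$, $\tau\in Z^*$ and $t$ with $c_v<0$ and $[c_v]\ge m_\tau(t)$. Applying automorphisms that fix everything outside $(0,1)$, we obtain this inequality for every timing $t$ of $\tau$ in $(0,1)$.

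Now choose a timing $u$ of $v$ in $(0,\frac12)$, and choose $t$ in $(\frac12,1)$. By (7), each $g_{\tau_p}(u_p)$ has magnitude less than $m_\tau(t)$. Thus $c_v$ dominates in (9), and $F(v,u)<0$. This contradicts (4) and proves (10).

*Step 6: the trap.* Let $X=\{w_\tau:\tau\in Z^*\}$, and assign the sign $\sigma_\tau$ to $w_\tau$. Suppose that $v\in S$ has a wire with type in $X$, and let $p$ be the port containing the greatest such wire. Take any timing $t$ of $v$. By (6), (8) and (10), the term of $p$ dominates in (9). Since $F(v,t)\ge0$, we must have $\mathrm{sg}(p)=\sigma_{\tau_p}$. So $X$ is an upper trap. $\square$

*Proof of Theorem 1.* Pass to the ordered catalogue, and let $S$ initially contain all node types. Repeat the following operations until neither changes $S$.

1. Remove every $v$ for which (3) has no non-negative solution with $x_v\ge1$.
2. If $S$ has a trap $X$, remove every node type that has a wire with type in $X$.

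These operations take polynomial time, by linear programming and Lemma 3(b). Neither removes a usable type: the node counts of a network solve (3), and Lemma 3(a) applies to traps. The final set has no trap. It is also balanced, as we see by adding rational solutions for its individual members and clearing denominators. By Lemma 4, all its members are usable. $\square$

## 5. Uniform Interpolation for Local Programs

Fix a local program $\Pi$, a vocabulary $\Sigma\subseteq\mathcal L(\Pi)$ and a total $\Sigma$-structure $D$. We build a catalogue whose acyclic networks describe equilibrium models over covers of $D$. An element may have arbitrarily many neighbours, so it will be represented by a chain of nodes that processes them one at a time.

### 5.1 Records and Tallies

Consider a set $T$ of ground atoms and a map $J$ that assigns to each $A\in T$ a set of atoms near $A$. The *vertex record* of $a$ is the restriction of $T$ and $J$ to the vertex atoms at $a$. The *edge record* of an adjacent pair $(a,b)$ is their restriction to the atoms with arguments in $\{a,b\}$.

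We write records with variables in place of elements, so there are only $2^{O(|\mathcal L(\Pi)|^2)}$ of them. An edge record contains at least one edge atom, and it includes a vertex record at each of its two ends, $x$ and $y$. Any consistent labelling of a simple graph by records determines a pair $T,J$.

Call an edge record *valid* if the rules (2) are classically true for both orderings of its pair, and each of its edge atoms $B$ is the head of an instance of (2) whose body holds in $\langle J(B),T\rangle$. Both conditions depend only on the record.

Let $c\ge1$ bound the numbers in the counting quantifiers of $\Pi$. The *tally* of $a$ has one entry for each quantified subformula of a body in (1) and each of the sets
$$H=T\qquad\text{and}\qquad H=J(A),\ \text{ for }A\in T\text{ a vertex atom at }a.$$
The entry counts, up to $c$, the neighbours that witness the subformula in $\langle H,T\rangle$ if it is existential, or that refute it if it is universal. The contribution of each neighbour is determined by its edge record.

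The vertex record and the tally of $a$ determine whether the rules (1) are classically true at $a$. They also determine whether each vertex atom $A\in T$ at $a$ is the head of an instance whose body holds in $\langle J(A),T\rangle$. If both conditions are met, call the record and tally *accepting*.

Thus $T$ is a classical model of $\Pi$ with justification $J$ exactly when all edge records are valid and every element has an accepting record and tally.

### 5.2 The Catalogue

Orient the edges of $D$ arbitrarily. For each $a\in D$, number the edges at $a$ from $1$ to $d_a$. An *edge label* is of one of two kinds:

- a *visible* label $(a,b,\varepsilon)$, where $(a,b)$ is an oriented edge of $D$ and $\varepsilon$ is a valid edge record whose $\Sigma$-atoms are those of $(a,b)$ in $D$;
- a *hidden* label $\varepsilon$, which is a valid edge record with no edge atom from $\Sigma$.

There are three kinds of cable type:

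- a *count* type for each $a\in D$;
- a *spine* type $(a,j,\rho,\mathbf n)$ for each $a\in D$, each $0\le j\le d_a$, each vertex record $\rho$ and each tally $\mathbf n$;
- a *side* type $(\eta,z)$ for each edge label $\eta$ and each end $z\in\{x,y\}$.

Count cables have no wires. The others have two wires, $\mathit{in}_A$ and $\mathit{out}_A$, for each vertex atom $A(x)$ of $\mathcal L(\Pi)$. Informally, $\mathit{in}_A$ collects the premises of $A$, and $\mathit{out}_A$ makes $A$ available.

The node types are listed below. Each is described by arcs, and its order is reachability between wires. A type whose arcs contain a cycle is omitted.

1. The *hub* has one positive count port for each $a\in D$.

2. A *head* is given by $a\in D$ and a vertex record $\rho$ whose $\Sigma$-atoms are those of $a$ in $D$. It has a negative count port for $a$ and a positive spine port $(a,0,\rho,\mathbf 0)$. Its arcs are $\mathit{in}_A\to\mathit{out}_A$ for all $A$, and $\mathit{out}_B\to\mathit{in}_A$ whenever $B\in J(A)$ in $\rho$.

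3. A *link* has a negative spine port $(a,j,\rho,\mathbf n)$, a positive spine port $(a,j',\rho,\mathbf n')$ and a positive side port $(\eta,z)$. The record of $\eta$ must have $\rho$ at its end $z$. The tally $\mathbf n'$ is $\mathbf n$ plus the contribution of this record at that end, truncated at $c$. In addition, one of the following must hold:
   - $j<d_a$ and $j'=j+1$, where $\eta$ is a visible label for edge number $j+1$ at $a$, and $z$ is the end at $a$;
   - $j=j'=d_a$ and $\eta$ is hidden.

   Arcs lead from $\mathit{out}_A$ in the negative port to $\mathit{out}_A$ in both positive ports. Further arcs lead from $\mathit{in}_A$ in both positive ports to $\mathit{in}_A$ in the negative port.

4. A *tail* has one negative spine port $(a,d_a,\rho,\mathbf n)$, where $\rho$ and $\mathbf n$ are accepting. It has no arcs.

5. An *edge node* with label $\eta$ has negative ports $(\eta,x)$ and $(\eta,y)$. To describe its arcs, add the edge atoms of its record as auxiliary points. For every pair $B\in J(A)$ in the record, other than pairs of vertex atoms at the same end, draw an arc from $B$ to $A$. Here a vertex atom $B$ is represented by $\mathit{out}_B$ at its end, and a vertex atom $A$ by $\mathit{in}_A$ at its end.

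**Lemma 5** *The hub is usable if and only if $D\in\mathcal U(\Pi,\Sigma)$. Moreover, a head or visible edge type is usable if and only if its record occurs, above the element or edge it names, in some acyclically justified equilibrium model whose $\Sigma$-reduct covers $D$.*

*Proof.* Consider a non-empty acyclic network. Its spine cables form paths from heads to tails, which we call *spines*. A closed chain of links cannot occur, since its $\mathit{out}$ wires would form a cycle. Every node is on a spine or attached to one, so there is a head, and hence a hub. If there are $n$ hubs, then there are exactly $n$ spines for each $a\in D$.

Regard spines as vertices and edge nodes as edges. We first make this multigraph simple. Number the edge nodes $1,\dots,m$ and take $2m+1$ copies of the network, indexed modulo $2m+1$. Reconnect the $y$-port of edge node $e$ in copy $i$ to its partner in copy $i+e$. The residues $\pm1,\dots,\pm m$ are distinct and non-zero, so there are now no loops or parallel edges. The network is still acyclic, as it projects onto the old one, and it uses the same node types.

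The records on this simple graph define $T$ and $J$. By validity and the condition on tails, $T$ is a classical model of $\Pi$ and $J$ is a justification. Each spine for $a$ has exactly one visible edge for each edge of $D$ at $a$. Hidden edges carry no edge atom from $\Sigma$. Hence $T|_\Sigma$ is a cover of $D$.

We check that such a network is acyclic exactly when $J$ is. Restore the auxiliary points of the edge nodes, which does not affect the existence of cycles. On one spine and its side cables, the wires $\mathit{in}_A$ form a tree directed towards the head. The wires $\mathit{out}_A$ form a tree directed away from it, and the head joins the first tree to the second. These arcs contain no cycle, and they connect every $\mathit{in}_A$ to every $\mathit{out}_A$. Each remaining arc leads from an $\mathit{out}$ wire or auxiliary point of an atom $B$ to an $\mathit{in}$ wire or auxiliary point of an atom $A$. Such an arc exists precisely when $B\in J(A)$. The equivalence follows, and $T$ is an equilibrium model by Lemma 1.

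Conversely, suppose that an equilibrium model has an $n$-fold cover of $D$ as its $\Sigma$-reduct, and take any acyclic justification. Represent each element by a spine that lists first its $\Sigma$-edges, in the order inherited from $D$, and then its other edges. Add an edge node for each edge, and attach the heads to $n$ hubs. This is a network of the catalogue, and it is acyclic by the preceding paragraph.

Both constructions preserve records, which proves the second assertion. $\square$

The catalogue has size $2^{|\Pi|^{O(1)}}\cdot|D|^{O(1)}$, even when the counting bounds are written in binary. No node type has more than $6|\mathcal L(\Pi)|$ wires. Theorem 1 therefore gives the following.

**Proposition 2** *Given a local program $\Pi$, a vocabulary $\Sigma\subseteq\mathcal L(\Pi)$ and a finite $D$, membership of $D$ in $\mathcal U(\Pi,\Sigma)$ can be decided in time $2^{|\Pi|^{O(1)}}\cdot|D|^{O(1)}$.*

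### 5.3 The Interpolant as a Sentence

We use two published results. Call two structures $C^2$-*equivalent* if they satisfy the same classical two-variable sentences with counting quantifiers.

- Finite connected graphs with the same universal cover have a common finite cover (Leighton, 1982). This also holds when vertices and directed edges are coloured (Neumann, 2010).
- A polynomial-time class of finite structures that is closed under $C^2$-equivalence is definable in fixed-point logic with counting (Otto, 1997).

**Lemma 6** *$\mathcal U(\Pi,\Sigma)$ is closed under $C^2$-equivalence.*

*Proof.* Let $D$ and $D'$ be $C^2$-equivalent. Let $E$ be an $n$-fold cover of $D$ that is the reduct of an equilibrium model. Regard these structures as graphs coloured by their atoms, and group their connected components by universal cover. The unfolding of a structure from an element, to any given depth, is described by a two-variable counting formula. So each group $g$ has the same number $m_g$ of elements in $D$ and in $D'$, and it has $nm_g$ elements in $E$.

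By Leighton's theorem, the components of $E$ and $D'$ in group $g$ have a common finite connected cover $K_g$. Choose $N$ divisible by all the numbers $|K_g|$. Let $E'$ consist of $Nnm_g/|K_g|$ copies of $K_g$ for each $g$.

Mapping $N|C|/|K_g|$ copies onto each component $C$ of $E$ in group $g$ makes $E'$ an $N$-fold cover of $E$. In the same way, $E'$ is an $Nn$-fold cover of $D'$. By Lemma 2(c) and (b), $E'$ is the reduct of an equilibrium model. Hence $D'\in\mathcal U(\Pi,\Sigma)$. $\square$

**Theorem 2 (Uniform interpolation)** *Let $\Pi$ be a local program and $\Sigma\subseteq\mathcal L(\Pi)$. Over finite structures, $\Pi$ has a uniform interpolant for $\Sigma$ with respect to local sentences and local programs, in the sense of Definition 3, that is decidable in polynomial time. It is defined by a $\Sigma$-sentence of fixed-point logic with counting.*

*Proof.* Take $\mathcal U(\Pi,\Sigma)$, and apply Propositions 1 and 2, Lemma 6 and Otto's theorem. $\square$

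## 6. Applications of Interpolation

Write $\mathcal K(\Pi,\Sigma)$ for the class of $\Sigma$-reducts of finite equilibrium models of $\Pi$. When $\Sigma$ is the input vocabulary, these are the databases on which $\Pi$ has an answer set.

**Corollary 1 (Separation)** *Let $\Pi_1,\Pi_2$ be local programs with common vocabulary $\Sigma$. If $\mathcal K(\Pi_1,\Sigma)$ and $\mathcal K(\Pi_2,\Sigma)$ are disjoint, then some polynomial-time class contains the first and is disjoint from the second. If they are complementary, both are decidable in polynomial time.*

*Proof.* Apply Theorem 2 to $\Pi_1$, and use conditions (i) and (iii) of Definition 3. $\square$

For example, a local program can guess a perfect matching in a bipartite graph. Another can guess a matching that leaves some vertex unmatched, and verify by reachability that there is no augmenting path. To say that an unmatched vertex exists, it makes every other vertex point to one through a freely chosen predicate. The corollary turns these two kinds of certificate into a polynomial-time decision procedure.

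Say that $\Sigma$ *determines* a predicate of $\Pi$ if any two finite equilibrium models with the same $\Sigma$-reduct agree on that predicate.

**Corollary 2 (Beth property)** *Let $\Pi$ be a local program.*

*(a) If $\Sigma$ determines $p$, then the extension of $p$ in a finite equilibrium model $M$ can be computed from $M|_\Sigma$ in polynomial time.*

*(b) Suppose that every finite $\Sigma$-structure has at most one expansion to an equilibrium model. Then one can decide in time polynomial in the structure whether this expansion exists, and find it if it does.*

*Proof.* (a) Put $D=M|_\Sigma$ and compute the usable types of the catalogue. We claim that a vertex atom with predicate $p$ is true at $a$ in $M$ exactly when it occurs in the record of a usable head for $a$.

One direction follows from Lemma 5, applied to $M$ itself. For the other, Lemma 5 gives an equilibrium model $M'$ whose reduct $E$ covers $D$ and in which the atom is true at some $\hat a$ above $a$. By Lemma 2, $E$ also expands to an equilibrium model $\widehat M$ that covers $M$. Since $\Sigma$ determines $p$, the atom is true at $\hat a$ in $\widehat M$. Hence it is true at $a$ in $M$.

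The same argument, with visible edge types, computes $p$ on the edges of $D$. On any other pair of distinct elements, $p$ is false. For otherwise take $E$ to be two disjoint copies of $D$. The two possible bijections over that pair in Lemma 2(c) would give equilibrium expansions of $E$ that disagree on $p$.

(b) Here $\Sigma$ determines every predicate. Run the algorithm of (a) on the given structure, and test the result by computing the least fixed point in Lemma 1. $\square$

The hypothesis of Corollary 2 concerns all finite inputs. It is not enough that the particular input has a unique answer set, because the proof uses uniqueness on its covers.

**Corollary 3** *Deciding whether a local program has a finite equilibrium model is ExpTime-complete.*

*Proof.* Take $\Sigma=\varnothing$ and let $D$ have one element. Every finite non-empty set is a cover of $D$, so Proposition 2 gives the upper bound.

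For the lower bound, consistency of $\mathcal{ALC}$ terminologies is ExpTime-hard and has the finite model property (Schild, 1991). After naming its subconcepts, a terminology can be written as local constraints on input predicates. $\square$

## 7. Extending the Language

Theorem 2 takes its interpolants from a logic stronger than first-order logic. Adding recursion alone would not suffice. Recall that the finite-variable infinitary logic $L^\omega_{\infty\omega}$ contains first-order logic and, on finite structures, stratified and well-founded Datalog without aggregates.

**Proposition 3** *There are local programs $\Pi_1,\Pi_2$ with common vocabulary $\Sigma$ such that $\mathcal K(\Pi_1,\Sigma)$ and $\mathcal K(\Pi_2,\Sigma)$ are disjoint, but no sentence of $L^\omega_{\infty\omega}$ separates them.*

*Proof.* Let $\Sigma$ consist of input predicates $\mathit{left}$ and $e$. Call an element *right* if it is not left. For $i=1,2$, let $\Pi_i$ choose a set of $e$-edges from left to right elements. It requires each left element to have exactly $i$ chosen edges, and each right element exactly one.

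In a model of $\Pi_i$ there are $i$ times as many right elements as left elements. Since domains are finite and non-empty, the two classes are disjoint. They contain the complete bipartite graphs $K_{n,n}$ and $K_{n,2n}$ respectively, with edges directed from left to right. These graphs agree on all infinitary sentences with $n$ variables, because the duplicator wins the $n$-pebble game by preserving sides and equalities. $\square$

The exclusion of disjunctive heads is also needed.

**Proposition 4** *If rules (1) may have disjunctions of vertex atoms as heads, then Corollary 1 fails unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $\Sigma$ consist of an input predicate $e$, and let $G$ be the guard expressing adjacency by $e$. Let $\Pi_1$ guess a proper 3-colouring. For $\Pi_2$ we use the saturation method of Eiter and Gottlob (1995). Its rules, for $i=1,2,3$, are
$$c_1(x)\vee c_2(x)\vee c_3(x),\qquad s(x)\to c_i(x),\qquad \neg s(x)\to\bot,$$
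$$\exists^{\ge1}y\,\bigl(G\wedge((c_i(x)\wedge c_i(y))\vee s(y))\bigr)\to s(x).$$
The only classical model over a given graph makes $s$ and all the $c_i$ true everywhere.

If some component is 3-colourable, then colouring it at $h$, with $s$ false there, gives a smaller model. If no component is 3-colourable, then in any model each component has two neighbours that share a colour at $h$. This forces all the atoms of $s$ and the $c_i$ at $h$. So $\Pi_2$ has an equilibrium model over a graph exactly when no component is 3-colourable. The two classes are disjoint, and any class separating them decides 3-colourability of connected graphs. $\square$

Some restriction on the form of rules is likewise to be expected. General normal programs define all NP classes of finite structures (Schlipf, 1995). For them, Corollary 1 would imply $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$.

## 8. Literature and Related Work

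Gabbay et al. (2011) prove first-order interpolation under a definability assumption. They also obtain uniform interpolants for ground disjunctive programs and conjunctions of literals, using the forgetting operator of Eiter and Wang (2008). Heuer and Wernhard (2024) and Wernhard (2026) construct interpolants at the monotonic level of strong equivalence. Jung, Koopmann and Knorr (2025) survey the area. For interpolation in logics with recursion, see Benedikt, Bourhis and Vanden Boom (2019) on guarded fixed-point logics, and Kloibhofer, Trucco Dalmas and Venema (2025) on converse PDL. Those results concern logics without counting, interpreted over arbitrary structures. Heymans, Van Nieuwenborgh and Vermeir (2008) study guarded answer set programs over possibly infinite domains.

Linear inequalities are an established tool for finite satisfiability with counting. Without recursion they give ExpTime procedures for $\mathcal{ALCQI}$ (Lutz, Sattler, & Tendera, 2005) and for the guarded two-variable fragment with counting (Pratt-Hartmann, 2007). Without counting, finite satisfiability is decidable for the two-way $\mu$-calculus (Bojańczyk, 2002) and for guarded fixed-point logic (Bárány & Bojańczyk, 2012). Kotek, Šimkus, Veith and Zuleger (2015) combine counting with restricted reachability assertions. They allow nominals, which we do not. We know of no earlier procedure that treats counting, inverse edges and arbitrary local recursion together over finite structures.

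The inability of local computations to distinguish a graph from its covers goes back to Angluin (1980). For constraints without recursion, the link between finite covers and linear programming appears in graph-cover decoding (Vontobel & Koetter, 2005). A closely related link for constraint satisfaction is given by Butti and Dalmau (2021). These ideas underlie Section 3.

The shape of the criterion in Section 4 comes from continuous Petri nets. There, reachability is characterised by a linear equation together with forward and backward firing conditions (Fraca & Haddad, 2015), which corresponds to having one wire per cable. Hofman and Lasota (2018) treat linear equations indexed by single ordered data values. Ghosh, Hofman and Lasota (2023) treat linear programs indexed by tuples of unordered values. Our systems are indexed by tuples of ordered values, and they have the special feature that different wires of a node receive different values. This is what allows a single wire to decide each comparison in Lemma 4. The homogenisation in Step 1 of that lemma is the method of Ehrenfeucht and Mostowski (1956).

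## 9. Conclusions

We have shown that local programs have uniform interpolants over finite structures, with respect to local queries and programs, without any assumption of first-order definability. One interpolant serves all databases, and it can be evaluated in polynomial time. For this class of programs, a predicate that is implicitly defined on all finite inputs can therefore be computed without search.

The results do not cover constants or predicates of higher arity, and polynomial-time separation does not extend to disjunctive heads unless $\mathrm P=\mathrm{NP}$. Our algorithm decides that a suitable cover exists without constructing it. A direct construction, with a good bound on its degree, would also bound the size of the smallest finite equilibrium model of a local program.
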